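# Rest Points of the Multi-Step Martingale Loss in Continuous-Time Deterministic Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time deep deterministic policy gradient algorithm (CT-DDPG) of Cheng, Guo and Zhang trains its critic on the square of an $L$-step martingale increment. Long windows keep the variance of the value update bounded as the step size $h$ vanishes. We determine where the updates come to rest.

The critic evaluates the policy in a different environment, obtained by adding to the true dynamics a Langevin diffusion for the replay distribution. This diffusion runs at speed $(L-1)\kappa$, where $\kappa$ is an explicit function of the advantage class and the exploration law. With fresh data and advantages quadratic in a $d$-dimensional action, $\kappa=d/2$ however small the exploration noise is. For periodic systems with additive noise, we prove that the rest point is unique and lies within $O(h)$ of this modified value function, uniformly in the window length, the noise level and the polynomial degree of the class. If $Lh$ is held fixed, the critic collapses to a constant and the actor follows the instantaneous reward alone. Changing one test function removes the bias.

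## 1 Introduction

Martingale conditions are a standard basis for model-free reinforcement learning (RL) in continuous time [8, 9]. Cheng, Guo and Zhang [5] used them to characterize the value function and the advantage rate of a deterministic policy, and built the actor–critic algorithm CT-DDPG on this characterization. Their framework has since been extended to mean field control [4], Hawkes jump-diffusions [2] and reflected diffusions [3].

**The multi-step martingale loss.** CT-DDPG extends the one-step method of [15] by squaring the temporal-difference (TD) error accumulated over a window of $L$ steps. Two reasons are given in [5]. First, when $Lh$ is fixed and $h\to0$, the value update has a nonvanishing mean and bounded variance [5, Theorem 4.2]. Second, the learned advantage rate is subtracted at every step, which is meant to correct for actions that the current policy would not have taken. Neither argument locates the zeros of the mean update.

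**Known sources of bias.** Differentiating a squared TD error through its end value causes a well-known bias [1, 8]. CT-DDPG avoids it with a target network. Closer to our subject is direct advantage estimation [11], whose objective becomes that of CT-DDPG when the target policy is deterministic. Pan and Schölkopf [12] observed that this objective can be biased on off-policy data when transitions are random. They gave an example and proposed a learned correction, so the existence of a bias is due to them.

Their work concerns finite state and action spaces, and it leaves open whether the effect survives in continuous time. There one might expect it to disappear, since each transition is nearly deterministic and the exploration noise can be made arbitrarily small. This leads to the following question:

> *Which function does the multi-step martingale loss learn, and to which policy does it lead the actor?*

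**Our work.** We answer this question for the expected updates.

- *A modified Bellman equation.* For general controlled diffusions, we compute the limit of the updates (Proposition 3.1). For advantage classes polynomial in the action, its zeros solve the Bellman equation with an explicit extra diffusion term (Theorem 3.2).
- *A uniform theory at positive step size.* For periodic systems with additive noise, we prove existence, uniqueness and an $O(h)$ error bound for all window lengths at once (Theorem 3.3). The critic collapses in the regime where $Lh$ is fixed (Corollary 3.4). With unrestricted continuous advantages, there is no rest point outside a trivial case (Proposition 3.5).
- *The learned policy and a correction.* For gradient systems, we identify the unique limiting equilibrium of the actor (Theorem 4.1). In a scalar regulator with vanishing discount, the learned gain is $1/\sqrt L$ times the optimal one (Section 5). An adapted test function restores consistency and keeps the variance bounded (Proposition 4.2).

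These results do not contradict the theorems of [5]. They show that Algorithm 1 there does not enforce the martingale condition from which it is derived. Our proofs use energy estimates, as does the analysis of one-step methods in [10]. Uniformity in $L$ comes from testing the equation against the inverse of a window-averaging operator.

**Notations.** A function is *regular* if it is smooth and all its derivatives, including the function itself, grow at most polynomially. We write $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, $\|\cdot\|_2$ for the norm of $L^2(\mathbb T^n)$, and $\hat u_k$ for Fourier coefficients. The Hermite polynomials of the standard Gaussian law are $\mathrm{He}_\alpha$. Positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

Consider the dynamics $dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t$ with actions in $\mathbb R^d$, running reward $r$ and discount rate $\beta$. Put $\Sigma=\sigma\sigma^\top$ and
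$$\mathcal L[V]=\partial_tV-\beta V+b^\top\partial_xV+\tfrac12\operatorname{Tr}(\Sigma\,\partial^2_{xx}V).$$
Fix a deterministic policy $\mu$, and write $f|_\mu(t,x)=f(t,x,\mu(t,x))$. Its value function $V^\mu$ and advantage rate $A^\mu=\mathcal L[V^\mu]+r$ satisfy $A^\mu|_\mu=0$. The policy gradient is an integral of $\partial_aA^\mu|_\mu$ [5, Proposition 3.1]. Accordingly, the actor uses a critic $(V,q)$ only through $\partial_aq|_\mu$.

**Data.** A window starts at a random point $(t_0,X_0)$. With $t_j=t_0+jh$, it follows the Euler scheme
$$a_j=m(t_j,X_j)+\tau\xi_j,\qquad X_{j+1}=X_j+h\,b_j+\sqrt h\,\sigma_j\omega_j. \tag{2.1}$$
Here $\xi_j,\omega_j$ are independent standard Gaussian vectors, $\tau>0$ is the exploration level, and $m$ is the policy that collected the data. A subscript $j$ on a function means evaluation at $(t_j,X_j,a_j)$. We identify $a$ with $\xi=(a-m)/\tau$ and write $\bar f$ for the average of $f$ over $\xi$. The data are *fresh* if $m=\mu$.

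**Critic updates.** Let $\gamma=e^{-\beta h}$. For a critic with $q|_\mu=0$, define
$$\Delta_j=h(r-q)_j+\gamma V_{j+1}-V_j,\qquad R=\sum_{j<L}\gamma^j\Delta_j=h\sum_{j<L}\gamma^j(r-q)_j+\gamma^LV_L-V_0.$$
Algorithm 1 of [5] descends $\mathbb E[R^2]$ in the parameters of $V_\theta$ and $q_\psi$, with $V_L$ supplied by a target network. At rest the target equals $V$. Up to positive factors, the mean updates are then
$$G_h^V(u)=\frac1{Lh}\mathbb E[u_0R],\qquad G_h^q(f)=\frac1{Lh}\mathbb E\Big[R\sum_{l<L}\gamma^lf_l\Big], \tag{2.2}$$
with $u=\partial_\theta V_\theta$ and $f=\partial_\psi q_\psi$. Given linear spaces $\mathcal V$ and $\mathcal Q$, we call $(V,q)\in\mathcal V\times\mathcal Q$ a *rest point* if $G_h^V$ vanishes on $\mathcal V$ and $G^q_h$ vanishes on $\mathcal Q$.

**Advantage classes.** We leave the dependence on the state free and bound the degree in the action:
$$\mathcal Q_p=\Big\{\sum_{1\le|\alpha|\le p}c_\alpha(t,x)\,(a-\mu(t,x))^\alpha\Big\}.$$
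The class $\mathcal Q_1$ contains the compatible advantages of [13], and $\mathcal Q_2$ contains the normalized advantages of [7]. With $\zeta=(\mu-m)/\tau$, set
$$K=\sum_{|\alpha|\le p}\frac{\mathrm{He}_\alpha(\zeta)\,\mathrm{He}_\alpha(\xi)}{\alpha!},\qquad \kappa=K|_\mu-1,\qquad \nu=(L-1)\kappa. \tag{2.3}$$
By orthogonality, $\overline{Kf}=f|_\mu$ for every polynomial $f$ in $a$ of degree at most $p$. In particular $\bar K=1$, and we have the following fact.

**(K)** A polynomial $g$ of degree at most $p$ satisfies $\overline{fg}=0$ for all such polynomials $f$ with $f|_\mu=0$ if and only if $g$ is a multiple of $K$.

Direct computation gives $\kappa=|\zeta|^2$ for $p=1$ and $\kappa=(d+|\zeta|^4)/2$ for $p=2$. For fresh data, the identity $\sum_j\mathrm{He}_j(0)^2s^j/j!=(1-s^2)^{-1/2}$ gives
$$\kappa=\binom{\lfloor p/2\rfloor+d/2}{\lfloor p/2\rfloor}-1. \tag{2.4}$$
This number does not depend on $\tau$. It is at least $d/2$ for $p\ge2$ and grows like $p^{d/2}$.

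## 3 Main Theoretical Results

### 3.1 The Modified Bellman Equation

We first fix $L$ and let $h\to0$.

**Assumption 1.** The functions $b,\sigma,r,\mu,m$ are regular. The starting point $(t_0,X_0)$ has a smooth positive density $\rho$ on $(0,T)\times\mathbb R^n$ with all moments finite. Windows that cross $T$ contribute zero. For time-independent problems we drop $t$ and allow the state space to be $\mathbb R^n$ or $\mathbb T^n$.

**Proposition 3.1.** *Suppose Assumption 1 holds. Let $V,q,u,f$ be regular, and put $\varepsilon=\mathcal L[V]+r-q$. As $h\to0$, the updates (2.2) converge to*
$$G_0^V(u)=\int\rho\,u\,\bar\varepsilon,\qquad G_0^q(f)=\int\rho\Big[\overline{f\varepsilon}+(L-1)\Big(\bar f\bar\varepsilon+\tfrac12\,\partial_x\bar f^{\,\top}\bar\Sigma\,\partial_xV\Big)\Big]. \tag{3.1}$$

**Remark 1 (A Stratonovich correction).** The last term in (3.1) remains at the true critic, where $\varepsilon=0$. It arises because $f_l$ is correlated with the earlier increments of its window. The expression in parentheses is the drift of the Stratonovich integral of $\bar f$ against the TD process, as in Wong–Zakai approximation [16]. The martingale condition requires the Itô integral. Proposition 3.1 applies to any regular parametrization, including smooth networks.

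Define the Langevin generator of the replay distribution and the modified Bellman residual by
$$\mathcal SV=\frac1{2\rho}\operatorname{div}_x(\rho\,\bar\Sigma\,\partial_xV),\qquad \mathcal B[V]=(\mathcal L[V]+r)|_\mu+\nu\,\mathcal SV.$$
In the next theorem, the test function $u$ and the coefficients of $f\in\mathcal Q_p$ range over $C_c^\infty$.

**Theorem 3.2.** *Suppose Assumption 1 holds and $b,\Sigma,r$ are polynomials in $a$ of degree at most $p$. For every smooth $V$, there is exactly one smooth $q\in\mathcal Q_p$ with $G_0^q\equiv0$. For this $q$,*
$$G_0^V(u)=\int\rho\,u\,\frac{\mathcal B[V]}{1+L\kappa}. \tag{3.2}$$
*Both limiting updates vanish if and only if*
$$(\mathcal L[V]+r)|_\mu+(L-1)\kappa\,\mathcal SV=0 \tag{3.3}$$
*and*
$$q=\mathcal L[V]+r+(L-1)(K-1)\,\mathcal SV. \tag{3.4}$$

The hypothesis implies $A^\mu\in\mathcal Q_p$, so the extra term is not an approximation error. Equation (3.3) is the Bellman equation for the reward $r|_\mu$ and the diffusion
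$$dY_t=\Big[b|_\mu+\frac{\nu}{2\rho}\operatorname{div}_x(\rho\bar\Sigma)\Big]dt+\big(\Sigma|_\mu+\nu\bar\Sigma\big)^{1/2}dW_t.$$
On a finite horizon, the terminal penalty of CT-DDPG supplies its terminal condition.

**Remark 2 (Small exploration).** With fresh data, $\nu$ does not depend on $\tau$. With data from an older policy, it grows like $(|\mu-m|/\tau)^{2p}$ as $\tau\to0$. If $L$ is drawn at random, averaging the updates $LG_0^V$ and $LG_0^q$ replaces $L-1$ by $\mathbb E[L(L-1)]/\mathbb E[L]$. For $L$ uniform on $\{2,\dots,10\}$, as in the robotic experiments of [5], this equals $55/9$.

### 3.2 Rest Points at Positive Step Size

Theorem 3.2 describes the zeros of a limit. It does not show that rest points exist for $h>0$, and it does not cover windows with $Lh$ fixed. We settle both points in a stationary setting with fresh data.

**Assumption 2.** The problem is time-independent on $\mathbb T^n$, with $\beta>0$. The drift is $b=b_0(x)+\Gamma a$, the matrices $\Gamma,\sigma$ are constant, and $\sigma$ is invertible. The reward is a polynomial in $a$ of degree at most two. Its coefficients, $b_0$ and $\mu$ are smooth. Moreover, $m=\mu$ and $X_0$ has the invariant law of (2.1).

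Let $\mathcal A=b|_\mu^\top\partial_x+\frac12\operatorname{Tr}(\Sigma\partial^2_{xx})$, and define $\mathcal S$ using the invariant density $\rho$ of $\mathcal A$. We do not assume reversibility. Put $r_*=\int\rho\,r|_\mu$, and let $U_\nu$ be the unique smooth solution of
$$(\mathcal A+\nu\mathcal S-\beta)U_\nu+r|_\mu=0. \tag{3.5}$$
Thus $U_0=V^\mu$. We take $\mathcal V=L^2(\mathbb T^n)$ and let the coefficients in $\mathcal Q_p$ range over $L^2(\mathbb T^n)$.

**Theorem 3.3.** *Suppose Assumption 2 holds. There exist $h_0,C>0$, depending only on the model and on $\mu$, with the following property. For all $h\le h_0$, $L\ge1$, $p\ge2$ and $\tau\in(0,1]$, there is exactly one rest point $(V,q)\in\mathcal V\times\mathcal Q_p$. With $\nu=(L-1)\kappa$, it satisfies*
$$\|V-U_\nu\|_2+\big\|\partial_aq|_\mu-\partial_ar|_\mu-\Gamma^\top\partial_xU_\nu\big\|_2\le Ch.$$

The true action gradient is $\partial_aA^\mu|_\mu=\partial_ar|_\mu+\Gamma^\top\partial_xU_0$. The actor therefore receives the usual formula with $U_\nu$ in place of the value function.

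**Corollary 3.4.** *In the setting of Theorem 3.3, the following statements hold.*

1. *If $r|_\mu$ is not constant, there exist $c,h_1>0$ such that $\|V-V^\mu\|_2\ge c$ for all $h\le h_1$, $L\ge2$, $p\ge2$ and $\tau\in(0,1]$.*
2. *For all admissible parameters,*
$$\|V-r_*/\beta\|_2+\big\|\partial_aq|_\mu-\partial_ar|_\mu\big\|_2\le C\Big(h+\frac1{1+(L-1)\kappa}\Big).$$
*In particular, the left side is $O(h)$ when $Lh=\delta>0$ is fixed.*

Thus, in the regime of [5, Theorem 4.2], the learned value becomes constant and the actor loses all information about the future. By (2.4), enlarging the advantage class has the same effect already for $L=2$. The next result treats continuous advantages, the class in which the martingale characterization of [5] is stated.

**Proposition 3.5.** *Suppose Assumption 2 holds and $r|_\mu$ is not constant. Let $\mathcal V=C(\mathbb T^n)$, and let $\mathcal Q$ consist of all continuous $q$ of polynomial growth with $q|_\mu=0$. For every $h,\tau>0$ and $L\ge2$, there is no rest point.*

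**Remark 3 (Attraction).** Under Assumption 2, suppose $q$ is kept at its limiting rest value for the current $V$. By (3.2), the value update in $L^2(\rho)$ is the flow $\partial_sV=\mathcal B[V]/(1+L\kappa)$. The maximum principle shows that it converges uniformly to $U_\nu$ at exponential rate $\beta/(1+L\kappa)$, even when started at $V^\mu$.

## 4 Algorithm Analysis and Design

### 4.1 The Learned Policy

In view of Theorem 3.3, call a smooth policy $\mu$ a *limiting equilibrium* if $\partial_ar|_\mu+\Gamma^\top\partial_xU_\nu=0$, where $\rho$, $\mathcal S$ and $U_\nu$ are computed from $\mu$. This condition couples (3.5) to the equation for $\rho$. For gradient systems the coupled problem can be solved.

**Theorem 4.1.** *On $\mathbb T^n$, let $b=-\partial_x\Psi+a$, $\sigma=\varsigma I$ and $r=F(x)-|a|^2/2$, with $\Psi,F$ smooth and $\varsigma,\beta>0$. Denote the optimal feedback by $\mu^*[F,\beta]$. For each $\nu\ge0$, the unique limiting equilibrium is*
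$$\mu_\nu=\frac{1+\nu}{1+2\nu}\;\mu^*\Big[\frac{1+2\nu}{(1+\nu)^2}\,F,\ \frac{\beta}{1+\nu}\Big].$$
*If $\nu>0$ and $F$ is not constant, then $\mu_\nu\ne\mu^*[F,\beta]$.*

### 4.2 An Adapted Update

The orthogonality conditions of [8, 9] use adapted test functions, and so do the updates first displayed in [5, Section 4.1]. Adaptedness is lost in passing to the squared loss. To restore it, keep the multi-step value update and pair each $f_l$ only with its own increment:
$$g^q(f)=\frac1{Lh}\sum_{l<L}f_l\Delta_l. \tag{4.1}$$
This is the Itô sum used in [9]. Equivalently, $q$ is trained on $\sum_l\Delta_l^2$ while $V$ is still trained on $R^2$.

**Proposition 4.2.** *In the setting of Theorem 3.3, replace $G_h^q$ by $\mathbb E[g^q]$. Then the rest point is unique, does not depend on $L$, and satisfies*
$$\|V-V^\mu\|_2+\big\|\partial_aq|_\mu-\partial_aA^\mu|_\mu\big\|_2\le Ch.$$
*For fixed regular $V,q,f$, we have $\mathbb E[g^q(f)]\to\int\rho\,\overline{f\varepsilon}$ as $h\to0$, and $\mathbb E[g^q(f)^2]\le C'(1+1/(Lh))$ with $C'$ independent of $h$ and $L$.*

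## 5 Linear Quadratic Regulator

Consider $dX_t=a_t\,dt+\sigma\,dW_t$ on $\mathbb R$ with $r=-(x^2+a^2)/2$ and $\sigma,\beta>0$. The optimal policy is $-k^*x$, where $k^*$ is the positive root of the Riccati equation $k^2+\beta k=1$.

Take $m=\mu=-kx$ with $k>0$, the invariant law $\rho=\mathcal N(0,\sigma^2/(2k))$, and $p=2$. Then $\nu=(L-1)/2$ and $\mathcal S=-kx\partial_x+\frac{\sigma^2}2\partial_{xx}^2$. The quadratic solution of (3.3) is $V=-sx^2/2+\text{const}$, with
$$s=\frac{1+k^2}{\beta+(L+1)k}.$$
Formula (3.4) becomes
$$q=(k-s)x(a-\mu)-\frac12\Big[1+\frac{(L-1)s}{\tau^2}\Big(kx^2-\frac{\sigma^2}2\Big)\Big](a-\mu)^2. \tag{5.1}$$
With the critic at this rest point, the mean actor update is
$$\dot k=\int\rho\,\partial_k\mu\;\partial_aq|_\mu=\frac{\sigma^2}{2k}\cdot\frac{1-\beta k-Lk^2}{\beta+(L+1)k}.$$
From every positive initial gain, including $k^*$, this flow converges to the positive root of
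$$Lk^2+\beta k=1.$$
As $\beta\downarrow0$, the optimal gain tends to $1$ and the learned gain tends to $1/\sqrt L$. The long-run average cost of gain $k$ is $\sigma^2(k+1/k)/4$. The learned policy therefore costs $(\sqrt L+1/\sqrt L)/2$ times the optimum in this limit, a factor of $5.05$ for $L=100$.

**Remark 4.** The bias enters (5.1) through the feature $x^2(a-\mu)^2$. If $q$ is restricted to the span of $x(a-\mu)$ and $(a-\mu)^2$, every $\bar f$ is constant and the true critic is a zero of (3.1). A test with fresh data and this exact parametrization would not reveal the bias.

## 6 Proofs of Main Results

### 6.1 Proofs of Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* Condition on $(t_0,X_0)=(t,x)$, and let $\mathcal F_j$ be generated by $(\xi_i,\omega_i)_{i<j}$. In this proof, $O(h^s)$ denotes a variable whose $L^k$ norm, for each $k<\infty$, is at most $h^s$ times a polynomial in $|x|$. Since $L$ is fixed, $X_j-x=O(h^{1/2})$. Taylor's formula gives
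$$\Delta_j=\sqrt h\,\partial_xV_j^\top\sigma_j\omega_j+O(h),\qquad \mathbb E[\Delta_j\mid\mathcal F_j,\xi_j]=h\varepsilon_j+O(h^{3/2}).$$
For $j<l$ it also gives
$$\mathbb E[f_l\mid\mathcal F_{j+1}]=\bar f_{j+1}+O(h)=\bar f_j+\sqrt h\,\partial_x\bar f_j^{\,\top}\sigma_j\omega_j+O(h).$$
Evaluating all functions at $(t,x)$, we obtain $h^{-1}\mathbb E[\Delta_j]=\bar\varepsilon+O(h^{1/2})$ and
$$\frac1h\mathbb E[f_l\Delta_j]=O(h^{1/2})+\begin{cases}\overline{f\varepsilon},&j=l,\\ \bar f\bar\varepsilon,&j>l,\\ \bar f\bar\varepsilon+\partial_x\bar f^{\,\top}\bar\Sigma\,\partial_xV,&j<l.\end{cases}$$
The first case occurs $L$ times, and each of the others occurs $L(L-1)/2$ times. Summing, using $\gamma=1+O(h)$, and integrating against $\rho$ gives (3.1). ∎

*Proof of Theorem 3.2.* Integration by parts turns (3.1) into
$$G_0^q(f)=\int\rho\;\overline{f\,\big(\varepsilon+(L-1)(\bar\varepsilon-\mathcal SV)\big)}.$$
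The function $\varepsilon$ is a polynomial in $a$ of degree at most $p$. By (K), $G_0^q\equiv0$ if and only if $\varepsilon+(L-1)(\bar\varepsilon-\mathcal SV)$ is a multiple of $K$ at each $(t,x)$. Averaging identifies the multiple, so the condition is
$$\varepsilon=\bar\varepsilon+\big(L\bar\varepsilon-(L-1)\mathcal SV\big)(K-1). \tag{6.1}$$
Each choice of $\bar\varepsilon$ gives one such polynomial. The function $q=\mathcal L[V]+r-\varepsilon$ belongs to $\mathcal Q_p$ exactly when
$$(\mathcal L[V]+r)|_\mu=\varepsilon|_\mu=(1+L\kappa)\bar\varepsilon-\nu\mathcal SV.$$
This determines $\bar\varepsilon=\mathcal B[V]/(1+L\kappa)$, proving existence, uniqueness and (3.2). Finally, $G_0^V\equiv0$ means $\bar\varepsilon=0$, which is (3.3), and then (6.1) is (3.4). ∎

### 6.2 Proof of Theorem 3.3

Assumption 2 is in force. Constants and $h_0$ are independent of $L$, $p\ge2$ and $\tau\in(0,1]$.

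The chain (2.1) has a smooth positive transition density, and hence a unique invariant density $\rho_h$, which is smooth and positive. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\rho_h)$, with a further average over $\xi$ for functions of $(x,\xi)$. Put
$$P_\xi u(x)=\mathbb E[u(X_1)\mid X_0=x,\ \xi_0=\xi],\qquad Pu=\overline{P_\xi u}.$$
Then $\|P\|\le1$. We denote adjoints in $L^2(\rho_h)$ by a star.

Let $\Pi$ be the Gaussian orthogonal projection onto polynomials in $\xi$ of degree at most $p$. Define
$$Du=\overline{(K-1)P_\xi u}=(\Pi P_\xi u)|_{\xi=0}-Pu,\qquad Ju=\frac1{h\tau}\,\partial_\xi(\Pi P_\xi u)|_{\xi=0},$$
$$\mathcal L_h=\frac{\gamma(P+D)-I}h,\qquad \mathcal E(u,v)=\frac1h\mathbb E\big[\big(u(X_1)-(\Pi P_\xi u)(X_0,\xi_0)\big)\,v(X_1)\big].$$
The variable $(\Pi P_\xi u)(X_0,\xi_0)$ is the orthogonal projection of $u(X_1)$ onto polynomials in $\xi_0$ of degree at most $p$ with coefficients depending on $X_0$. Hence $\mathcal E$ is symmetric, and $h\mathcal E(u,u)$ is the squared distance from $u(X_1)$ to that space.

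Let $s_j=\sum_{i<j}\gamma^{2i}$. For $L\ge2$, define a number $\ell>0$ and an operator $M$ with $M1=1$ by
$$\ell M=\frac1{s_L}\sum_{0\le j<l<L}\gamma^{j+l}P^{l-j-1}. \tag{6.2}$$
For $L=1$, set $\ell=0$ and $M=I$. In both cases $\|M\|\le1$. Finally, put
$$\nu_h=2\gamma\kappa\ell,\qquad H_V=r+\frac{\gamma P_\xi V-V}h,\qquad \varepsilon_h=H_V-q.$$

The first lemma eliminates $q$ exactly.

**Lemma 6.1.** *Let $h>0$ and let $V,q$ be square integrable.*

1. *We have $G_h^V\equiv0$ if and only if $\bar\varepsilon_h=0$. In that case $G_h^q(f)=(s_L/L)\langle f,\varepsilon_h+w\rangle$, where $w\in L^2(\rho_h)$ is defined by*
$$\langle w,\varphi\rangle=\frac\ell h\,\mathbb E[\Delta_0\,(M\varphi)(X_1)]\qquad\text{for all }\varphi\in L^2.$$
2. *The pair $(V,q)$ is a rest point in $\mathcal V\times\mathcal Q_p$ if and only if, with $z=r|_\mu+\mathcal L_hV$,*
$$q=\Pi H_V-\frac z\kappa(K-1), \tag{6.3}$$
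$$\langle z,\varphi-\ell DM\varphi\rangle=\frac{\nu_h}2\,\mathcal E(V,M\varphi)\qquad\text{for all }\varphi\in L^2. \tag{6.4}$$

The next two lemmas concern a single transition. We measure regularity by the seminorm
$$[u]^2=\sum_{k\in\mathbb Z^n}\min(|k|^2,1/h)\,|\hat u_k|^2.$$

**Lemma 6.2.** *For $h\le h_0$, $\|\rho_h-\rho\|_{C^4}\le Ch$. In particular, $\|\cdot\|$ and $\|\cdot\|_2$ are uniformly equivalent.*

**Lemma 6.3.** *Let $h\le h_0$. For $u\in L^2$,*
$$\mathcal E(u,u)\ge c[u]^2,\qquad \|u-\langle u,1\rangle\|+\|Ju\|+h^{-1/2}\|(I-P)u\|+h^{-3/2}\|Du\|\le C[u]. \tag{6.5}$$
*For smooth $u$ and $v\in L^2$,*
$$\|h^{-1}(P+D-I)u-\mathcal Au\|+\|Ju-\Gamma^\top\partial_xu\|\le Ch\|\partial_xu\|_{C^3}, \tag{6.6}$$
$$|\mathcal E(u,v)+2\langle\mathcal Su,v\rangle|\le Ch\|\partial_xu\|_{C^3}\|v\|, \tag{6.7}$$
$$\|(I-\gamma P^*)(I-P^*)u\|\le Ch^2\|u\|_{C^4}. \tag{6.8}$$

The following lemma gives uniformity in the window length.

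**Lemma 6.4.** *For every $h>0$ and $L\ge1$, the operator $M$ is invertible and*
$$\langle(I-\gamma P)M\varphi,\varphi\rangle\ge(1-\gamma)\|\varphi\|^2. \tag{6.9}$$
*If $h\le h_0$ and $L\ge2$, then $1/4\le\ell\le C/h$ and $|1/\nu_h-1/\nu|\le Ch$. In this case every smooth $u$ satisfies*
$$\|((M^*)^{-1}-I)u\|\le C\ell h\|u\|_{C^4}. \tag{6.10}$$

The last lemma controls the solutions of (3.5).

**Lemma 6.5.** *For every integer $s\ge0$ and all $\nu,\nu'\ge0$,*
$$\|U_\nu-r_*/\beta\|_{C^s}\le\frac{C_s}{1+\nu},\qquad \|U_\nu-U_{\nu'}\|_{C^s}\le C_s\Big|\frac1{1+\nu}-\frac1{1+\nu'}\Big|.$$

*Proof of Theorem 3.3.* Define the bilinear form
$$\mathfrak a(V,\varphi)=-\langle\mathcal L_hV,\varphi-\ell DM\varphi\rangle+\frac{\nu_h}2\mathcal E(V,M\varphi).$$
For fixed parameters it is bounded on $L^2$. Equation (6.4) reads
$$\mathfrak a(V,\varphi)=\langle r|_\mu,\varphi-\ell DM\varphi\rangle.$$
We take $h_0$ small enough that $\gamma\ge1/2$. Since $\kappa\ge1/2$, this gives $\nu_h\ge\ell/2$.

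*Step 1: Existence and uniqueness.* We claim that, for small $h_0$,
$$\mathfrak a(M\varphi,\varphi)\ge c\big(\|\varphi\|^2+(1+\ell)[M\varphi]^2\big). \tag{6.11}$$
With $v=M\varphi$, we have
$$\begin{aligned}\mathfrak a(v,\varphi)={}&\frac1h\langle(I-\gamma P)M\varphi,\varphi\rangle+\frac{\nu_h}2\mathcal E(v,v)+\frac{\gamma\ell}h\|Dv\|^2\\&-\frac\gamma h\langle Dv,\varphi\rangle-\frac\ell h\langle(I-\gamma P)v,Dv\rangle.\end{aligned}$$
For $L\ge2$, the first line is at least $c(\|\varphi\|^2+(1+\ell)[v]^2)$ by (6.9), (6.5) and $\ell\ge1/4$. For $L=1$, the same bound follows from
$$\langle(I-P)\varphi,\varphi\rangle=\tfrac12\mathbb E|\varphi(X_1)-\varphi(X_0)|^2\ge\tfrac h2\mathcal E(\varphi,\varphi).$$
By (6.5), $\|(I-\gamma P)v\|\le C\sqrt h[v]+\beta h\|\varphi\|$. The absolute value of the second line is therefore at most
$$C\sqrt h\,(1+\ell h)\,[v]\,\|\varphi\|+C\ell h[v]^2.$$
Since $\ell h\le C$, this is absorbed by the first line when $h_0$ is small. This proves (6.11).

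Apply the Lax–Milgram theorem to $\mathfrak a(M\cdot,\cdot)$. As $M$ is invertible, (6.4) has exactly one solution $V$. By Lemma 6.1 there is exactly one rest point.

*Step 2: Consistency.* Let $U=U_{\nu_h}$ and
$$z_0=r|_\mu+(\mathcal A-\beta)U=-\nu_h\mathcal SU,\qquad z_U=r|_\mu+\mathcal L_hU.$$
Lemma 6.5 gives $\|z_0\|_{C^4}\le C$. Together with (6.6) and (6.7), it also gives
$$\|z_U-z_0\|\le Ch,\qquad \Big|\frac{\nu_h}2\mathcal E(U,M\varphi)-\langle z_0,M\varphi\rangle\Big|\le Ch\|\varphi\|.$$
Consequently,
$$\begin{aligned}\mathfrak a(V-U,\varphi)&=\langle z_U,\varphi-\ell DM\varphi\rangle-\frac{\nu_h}2\mathcal E(U,M\varphi)\\&=\langle z_0,\varphi-M\varphi\rangle-\ell\langle z_U,DM\varphi\rangle+O(h)\|\varphi\|.\end{aligned}$$
With $v=M\varphi$, we can write $\varphi-M\varphi=(M^{-1}-I)(v-\langle v,1\rangle)$. By (6.10) and (6.5), the first term is at most $C\ell h[v]$ in absolute value. The second is at most $C\ell h^{3/2}[v]$. Both vanish for $L=1$. Thus
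$$|\mathfrak a(V-U,\varphi)|\le Ch\big(\|\varphi\|+\ell[M\varphi]\big). \tag{6.12}$$

*Step 3: The error bound.* Now take $v=V-U$ and $\varphi=M^{-1}v$. Combining (6.11), (6.12) and Young's inequality gives
$$\|\varphi\|^2+(1+\ell)[v]^2\le Ch^2(1+\ell).$$
Hence $[v]\le Ch$. Next, $M1=1$, $D1=0$ and $\mathcal E(v,1)=0$, so (6.12) with $\varphi=1$ yields
$$\Big|\frac{1-\gamma}h\langle v,1\rangle-\frac\gamma h\langle Dv,1\rangle\Big|\le Ch.$$
By (6.5), $|\langle v,1\rangle|\le Ch$, and then $\|v\|\le Ch$.

Since $m=\mu$, the polynomial $K$ is even in $\xi$. Differentiating (6.3) at $\xi=0$ therefore gives $\partial_aq|_\mu=\partial_ar|_\mu+\gamma JV$. By (6.5) and (6.6),
$$\|\gamma JV-\Gamma^\top\partial_xU\|\le C[v]+Ch\le Ch.$$
Finally, Lemmas 6.4 and 6.5 give $\|U-U_\nu\|_{C^1}\le Ch$ for $L\ge2$, while $U=U_\nu$ for $L=1$. ∎

### 6.3 Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* Part 2 follows from Theorem 3.3 and Lemma 6.5.

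For part 1, note that $V^\mu$ is not constant because $r|_\mu$ is not. If $U_\nu=V^\mu$ for some $\nu>0$, then $\mathcal SV^\mu=0$, which forces $V^\mu$ to be constant. Hence $U_\nu\ne V^\mu$. By Lemma 6.5, the function $\nu\mapsto\|U_\nu-V^\mu\|_2$ is continuous and tends to $\|r_*/\beta-V^\mu\|_2>0$ at infinity. Its infimum over $\nu\ge1/2$ is therefore positive, and Theorem 3.3 completes the proof. ∎

*Proof of Proposition 3.5.* Suppose $(V,q)$ is a rest point. The set $\{\xi=0\}$ is null, so both test spaces are dense in their $L^2$ spaces. Lemma 6.1(1) gives $\bar\varepsilon_h=0$ and $\varepsilon_h=-w$. As $w$ does not depend on $\xi$, it follows that $w=0$ and $\varepsilon_h=0$.

Since $\ell M$ is onto, $w=0$ implies $\mathbb E[\Delta_0V(X_1)]=0$. Since $\varepsilon_h=0$, we have $\Delta_0=\gamma(V(X_1)-P_{\xi_0}V(X_0))$. Thus
$$\mathbb E\operatorname{Var}(V(X_1)\mid X_0,\xi_0)=0,$$
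and $V$ is constant because the transition density is positive. The continuous function $\varepsilon_h=r-q-(1-\gamma)V/h$ vanishes everywhere. At $a=\mu$, this says that $r|_\mu$ is constant, a contradiction. ∎

### 6.4 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Let $\mathcal A^\circ$ be the generator for $a=0$. The optimal feedback is $\mu^*[F,\beta]=\partial_xW$, where $W$ is the unique smooth solution of
$$\mathcal A^\circ W+\tfrac12|\partial_xW|^2-\beta W+F=0. \tag{6.13}$$
To recall why this solution exists, note that $y=e^{W/\varsigma^2}$ must solve $\mathcal A^\circ y+(F/\varsigma^2-\beta\log y)y=0$. Small and large positive constants are ordered sub- and supersolutions, so monotone iteration gives a solution. Uniqueness in (6.13) follows from the maximum principle.

The equilibrium condition is $\mu=\partial_xU_\nu$. For any policy of the form $\mu=\partial_xU$, the invariant density is proportional to $e^{2(U-\Psi)/\varsigma^2}$. Hence $\mathcal S=\mathcal A=\mathcal A^\circ+\partial_xU^\top\partial_x$. By (3.5), the equilibria are exactly the gradients of smooth solutions of
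$$(1+\nu)\mathcal A^\circ U+\frac{1+2\nu}2|\partial_xU|^2-\beta U+F=0.$$
The substitution $W=\frac{1+2\nu}{1+\nu}U$ turns this into (6.13), with $F$ replaced by $\frac{1+2\nu}{(1+\nu)^2}F$ and $\beta$ by $\frac\beta{1+\nu}$. This proves existence, uniqueness and the formula.

Suppose $\nu>0$ and $\mu=\mu_\nu$ equals $\mu^*[F,\beta]$. Then $\partial_xU=\mu=\partial_xV^\mu$. Subtracting the equations for $U$ and $V^\mu$ shows that $\nu\mathcal SU=\beta(U-V^\mu)$ is constant. Its integral against $\rho$ is zero, so $\mathcal SU=0$. Thus $U$ is constant, and so is $F$. ∎

*Proof of Proposition 4.2.* By stationarity, $\mathbb E[g^q(f)]=\langle f,\varepsilon_h\rangle$ for every $L$. By Lemma 6.1(1), the value condition is $\bar\varepsilon_h=0$ for every $L$. These are the rest point equations for $L=1$, so Theorem 3.3 applies with $\nu=0$.

For regular $V,q,f$, convergence of the mean follows from Taylor's formula and Lemma 6.2. Moreover,
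$$g^q(f)=\frac1L\sum_{l<L}(f\varepsilon_h)_l+\frac\gamma{Lh}\sum_{l<L}f_l\big(V(X_{l+1})-P_{\xi_l}V(X_l)\big).$$
The first term is bounded in $L^2$. The second sum consists of $L$ martingale differences, each with second moment at most $C'h$. ∎

## 7 Proofs of Technical Lemmas

### 7.1 Proof of Lemma 6.1

*Part 1.* We have $\mathbb E[\Delta_j\mid\mathcal F_j,\xi_j]=h(\varepsilon_h)_j$, where $\mathcal F_j$ now also includes $X_0$. Hence
$$\mathbb E[R\mid X_0]=h\sum_{j<L}(\gamma P)^j\bar\varepsilon_h(X_0).$$
The operator $\sum_{j<L}(\gamma P)^j=(I-\gamma P)^{-1}(I-\gamma^LP^L)$ is invertible, which proves the first claim.

Suppose $\bar\varepsilon_h=0$. By the Markov property and stationarity,
$$\mathbb E[f_l\Delta_j]=\begin{cases}0,&j>l,\\ h\langle f,\varepsilon_h\rangle,&j=l,\\ \mathbb E[\Delta_0\,(P^{l-j-1}\bar f)(X_1)],&j<l.\end{cases}$$
Multiplying by $\gamma^{j+l}$, summing and using (6.2) gives the formula for $G_h^q$.

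*Part 2.* By part 1 and (K), the rest point conditions say that $\bar\varepsilon_h=0$ and that $\Pi\varepsilon_h+w$ is a multiple of $K$ for almost every $x$. Together they are equivalent to
$$\Pi\varepsilon_h=w(K-1). \tag{7.1}$$
For $q\in\mathcal Q_p$, we have $\Pi\varepsilon_h=\Pi H_V-q$, whose value at $\xi=0$ is $z$. Thus (7.1) holds with $q\in\mathcal Q_p$ if and only if (6.3) holds and $w=z/\kappa$.

Since $\Pi r=r$, equation (6.3) implies
$$\Delta_0=\gamma\big(V(X_1)-(\Pi P_\xi V)(X_0,\xi_0)\big)+\frac h\kappa\,z(X_0)\,(K(\xi_0)-1).$$
The definition of $w$ then gives
$$\langle w,\varphi\rangle=\gamma\ell\,\mathcal E(V,M\varphi)+\frac\ell\kappa\langle z,DM\varphi\rangle.$$
Hence $w=z/\kappa$ is equivalent to (6.4). ∎

### 7.2 Proof of Lemma 6.2

We expand the invariant density in powers of $h$, an idea that goes back to [14]. Let $\Phi(x)=x+h\,b|_\mu(x)$, and let $T_hu(y)=\mathbb E\,u(y+\sqrt h\,\sigma\omega)$. For small $h$, $\Phi$ is a diffeomorphism with Jacobian determinant in $[1/2,2]$. Writing $\dagger$ for the Lebesgue adjoint, we have
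$$P_\xi u(x)=(T_hu)(\Phi(x)+h\tau\Gamma\xi),\qquad P_\xi^\dagger u(y)=T_h\Big[\frac u{\det\partial_x\Phi}\circ\Phi^{-1}\Big](y-h\tau\Gamma\xi).$$
For $Y\in\{P_\xi,P_\xi^\dagger\}$ and integers $s,N\ge0$, Taylor's formula in $h$ gives
$$\Big\|Yu-\sum_{i<N}h^iY_iu\Big\|_{C^s}\le C_{s,N}(1+|\xi|)^Nh^N\|u\|_{C^{s+2N}}. \tag{7.2}$$
The $Y_i$ are differential operators with smooth coefficients, polynomial in $\tau\xi$. Here $Y_0=I$, and $Y_1$ is $\mathcal A_\xi=\mathcal A+\tau(\Gamma\xi)^\top\partial_x$ or its adjoint, respectively.

We also need a variance bound. If $X_0$ has a density bounded below by a fixed positive constant, a change of variables and Parseval's identity give
$$\begin{aligned}\mathbb E\operatorname{Var}(u(X_1)\mid X_0,\xi_0)&\ge c\int\big(T_h(u^2)-(T_hu)^2\big)\\&=c\sum_k(1-e^{-hk^\top\Sigma k})|\hat u_k|^2\ge ch[u]^2.\end{aligned} \tag{7.3}$$

Average (7.2) over $\xi$, and let $B_i$ be the resulting coefficients of $P^\dagger$. Then $B_1=\mathcal A^\dagger$. Conservation of mass gives $\int B_iu=0$ for $i\ge1$. By the Fredholm alternative, starting from $\rho^{(0)}=\rho$, we can solve
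$$\mathcal A^\dagger\rho^{(j)}=-\sum_{i=2}^{j+1}B_i\rho^{(j+1-i)},\qquad\int\rho^{(j)}=0\qquad(j\ge1).$$
The solutions are smooth, with bounds uniform in $\tau\le1$.

Fix $N=n+4$, and put $v=\sum_{j\le N}h^j\rho^{(j)}-\rho_h$ and $g=(I-P^\dagger)v$. Then $\int v=0$ and $\|g\|_{C^4}\le Ch^{N+2}$. For $u=v/\rho$ and the chain started from $\rho$,
$$\int ug=\int\rho\,u(u-Pu)=\frac12\mathbb E_\rho|u(X_1)-u(X_0)|^2+\frac12\int u^2(\rho-P^\dagger\rho).$$
Since $\int\rho u=0$, we have $\|u\|_2\le C[u]$. By (7.2) and (7.3), the right side is at least $(ch-Ch^2)\|u\|_2^2$. Hence $\|v\|_2\le Ch^{N+1}$ for small $h$.

Finally, $v=P^\dagger v+g$, and Gaussian smoothing gives $\|P^\dagger v\|_{C^4}\le Ch^{-(n+4)/2}\|v\|_2$. Thus $\|v\|_{C^4}\le Ch$, which proves the lemma. ∎

### 7.3 Proof of Lemma 6.3

The lower bound on $\mathcal E$ follows from (7.3), since $h\mathcal E(u,u)$ is at least the expected conditional variance. Also, $\|u-\langle u,1\rangle\|\le\|u-\hat u_0\|\le C[u]$.

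For $\eta\in\mathbb R^d\setminus\{0\}$, the Hermite generating function gives
$$e^{i\eta^\top\xi}=e^{-|\eta|^2/2}\sum_{j\ge0}\frac{(i|\eta|)^j}{j!}\mathrm{He}_j(\eta^\top\xi/|\eta|).$$
The projection $\Pi$ keeps the terms with $j\le p$. At $\xi=0$, the value and gradient of the truncated sum are $\chi_p(\eta)$ and $i\eta\,\chi_{p-1}(\eta)$, where
$$\chi_p(\eta)=e^{-|\eta|^2/2}\sum_{2j\le p}\frac{(|\eta|^2/2)^j}{j!}\in\big[1-|\eta|^2/2,\ 1\big].$$
These formulas also hold for $\eta=0$.

It follows that each of $P,D,J$ is a Fourier multiplier followed by composition with $\Phi$. With $\eta=h\tau\Gamma^\top k$, the respective multipliers are $e^{-hk^\top\Sigma k/2}$ times
$$\chi_0(\eta),\qquad\chi_p(\eta)-\chi_0(\eta),\qquad i\Gamma^\top k\,\chi_{p-1}(\eta).$$
Put $k_h=\min(|k|,h^{-1/2})$. Uniformly in $p$:

- The multiplier of $P$ differs from $1$ by at most $C\sqrt h\,k_h$, and its product with $|k|$ is at most $Ck_h$.
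- The multiplier of $D$ is bounded by both $Ch^{3/2}k_h$ and $Ch^2|k|^2$.
- The multiplier of $J$ is bounded by $Ck_h$ and differs from $i\Gamma^\top k$ by at most $Ch|k|^3$.

Moreover, $\|v\circ\Phi\|\le C\|v\|$ and $\|v\circ\Phi-v\|\le Ch\|\partial_xv\|$. These facts prove the rest of (6.5). Together with (7.2), they prove (6.6). In (6.6) and (6.7) we may subtract a constant from $u$, so it suffices to obtain bounds in terms of $\|u\|_{C^4}$.

For (6.7), note that $u+h\mathcal A_\xi u$ is affine in $\xi$. By (7.2), $\|(I-\Pi)P_\xi u\|\le Ch^2\|u\|_{C^4}$. Up to the permitted error, $\mathcal E(u,v)$ therefore equals
$$\frac1h\int v\,\Big(\rho_hu-\overline{P_\xi^\dagger(\rho_hP_\xi u)}\Big).$$
By (7.2) and Lemma 6.2, the expression in parentheses is, uniformly in $x$,
$$-h\big(\mathcal A^\dagger(\rho u)+\rho\mathcal Au\big)+O(h^2\|u\|_{C^4}).$$
Since $\mathcal A^\dagger\rho=0$, the product rule gives $\mathcal A^\dagger(\rho u)+\rho\mathcal Au=2\rho\,\mathcal Su$. Replacing $\rho$ by $\rho_h$ proves (6.7).

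Finally, $(I-P^*)u=(I-P^\dagger)(\rho_hu)/\rho_h$. By (7.2) and Lemma 6.2,
$$\|(I-P^*)u\|_{C^s}\le Ch\|u\|_{C^{s+2}}\qquad(s=0,2).$$
Applying this twice and using $1-\gamma\le\beta h$ gives (6.8). ∎

### 7.4 Proof of Lemma 6.4

The case $L=1$ is immediate. For $L\ge2$, collecting powers of $P$ in (6.2) gives
$$\ell M=\sum_{k<L}n_k(\gamma P)^k,\qquad n_k=\gamma s_{L-1-k}/s_L.$$
The coefficients satisfy $1\ge n_0\ge\dots\ge n_{L-1}=0$. Hence
$$\ell(I-\gamma P)M=n_0I-\sum_{k=1}^{L-1}(n_{k-1}-n_k)\gamma^kP^k,$$
and every coefficient in the sum is nonnegative. Since $\|P\|\le1$, the quadratic form of this operator is at least
$$\Big(n_0-\sum_{k=1}^{L-1}(n_{k-1}-n_k)\gamma^k\Big)\|\varphi\|^2=\ell(1-\gamma)\|\varphi\|^2.$$
The equality follows by applying the operator to the constant $1$. This proves (6.9). By Lax–Milgram, $Z=(I-\gamma P)M$ is invertible with $\|Z^{-1}\|\le1/(1-\gamma)$. Thus $M$ is invertible.

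Put $y=\beta h/2$. Applying (6.2) to $1$ gives
$$2\ell+1=\frac{(\sum_{j<L}\gamma^j)^2}{s_L}=\frac{\tanh(Ly)}{\tanh y}.$$
This quantity increases with $L$ and is at most $\coth y$. For $L=2$ we have $\ell=\gamma/(1+\gamma^2)$. Hence $1/4\le\ell\le C/h$ for small $h$. The Cauchy–Schwarz inequality, together with $\tanh y\le y$ and $\coth s\le1+1/s$, gives
$$0\le\frac1{2\ell+1}-\frac1L\le y.$$
Multiplying by $\frac{(2\ell+1)L}{2\ell(L-1)}\le6$ yields $|\frac1{2\ell}-\frac1{L-1}|\le6y$. Since $\kappa\ge1/2$, we obtain $|1/\nu_h-1/\nu|\le Ch$.

For (6.10), write $I-M=M_1(I-P)$ with $M_1=\ell^{-1}\sum_kn_k\gamma^k\sum_{i<k}P^i$. As $s_L\le\sum_{k<L}\gamma^k$, we have $\sum_{k<L}\gamma^k\le2\ell+1$. Therefore
$$\|M_1\|\le\frac1\ell\sum_{k<L}k\gamma^k\le\frac1\ell\Big(\sum_{k<L}\gamma^k\Big)^2\le C\ell.$$
All these operators commute, and
$$M^{-1}-I=Z^{-1}M_1(I-\gamma P)(I-P).$$
Taking adjoints and using $\|Z^{-1}\|\le C/h$ and (6.8) proves (6.10). ∎

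### 7.5 Proof of Lemma 6.5

Put $\lambda=1/(1+\nu)$ and $\mathcal C=\mathcal A-\mathcal S-\beta$. The operator $\mathcal C$ has order one, and
$$\mathcal S+\lambda\mathcal C=\lambda(\mathcal A+\nu\mathcal S-\beta).$$
By the maximum principle and the Fredholm alternative, $(\mathcal S+\lambda\mathcal C)v=g$ has a unique smooth solution for each smooth $g$. If $\int\rho g=0$, integration gives $\int\rho v=0$. Moreover,
$$\int\rho\,v\mathcal Av=\int\rho\,v\mathcal Sv=-\frac12\int\rho\,|\sigma^\top\partial_xv|^2.$$
Testing the equation with $\rho v$ and using the Poincaré inequality therefore gives $\|v\|_{H^1}\le C\|g\|_2$. The leading coefficients are constant and the lower-order coefficients are smooth uniformly in $\lambda\in(0,1]$. Elliptic regularity [6, Theorem 8.10] yields
$$\|v\|_{H^{s+2}}\le C_s\|g\|_{H^s}\qquad\text{uniformly in }\lambda.$$

Apply this estimate to $v_\lambda=(U_\nu-r_*/\beta)/\lambda$, for which $g=r_*-r|_\mu$. Then apply it to $v_\lambda-v_{\lambda'}$, for which $g=(\lambda'-\lambda)\mathcal Cv_{\lambda'}$. Both right sides have zero $\rho$-mean. By Sobolev embedding, $v_\lambda$ is bounded and Lipschitz in $\lambda$ in every $C^s$ norm. Since $U_\nu=r_*/\beta+\lambda v_\lambda$, both claims follow. ∎

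## 8 Conclusion

The multi-step martingale loss evaluates a policy as if a Langevin diffusion of speed $(L-1)\kappa$ had been added to the environment. Smaller steps, fresh data and weaker exploration do not remove this term. Longer windows and richer advantage classes strengthen it, until the actor sees only the instantaneous reward. The adapted update (4.1) removes it.

Our results concern expected updates, and we do not prove convergence of the stochastic iteration for a neural network. The bias disappears for deterministic dynamics, and in (5.1) it requires fitting a curvature of order $\tau^{-2}$. Limited training may therefore mask it, which would be consistent with the good performance reported in [5]. We have not tested this explanation. Extending the uniform estimate of Theorem 3.3 to degenerate or controlled noise remains open.
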